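\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}

\begin{document}
\title{Limits of Adaptive Independence Tests\\ with Many Gaussian Test Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalized finite set independence criterion (NFSIC) evaluates Gaussian kernel embeddings at $J$ test locations, which are tuned to maximize a signal-to-noise ratio. Bounds are given on how much this maximum can grow with $J$. They hold for all densities within constant factors of a standard Gaussian, with no restriction on the locations. For fixed $J$, in any dimension, each added location gains at most one logarithmic factor, and this is attained. In dimension $d$, any $e^{o(d)}$ locations are matched, up to a factor $e^{o(d)}$, by a single \emph{complex} location. Conversely, a complex location can be imitated by real locations that collide. On the Gaussian sign benchmark the exponents are determined exactly. The best possible criterion reaches order one at about $2.75^d$ observations if $J=o(d)$, and at about $2.68^d$ if $13d\le J\le e^{o(d)}$. The HSIC test with a suitable fixed bandwidth needs only $\mathcal{O}(2.46^d)$.
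\end{abstract}

\section{Introduction}

We study how far the NFSIC test of \citet{JSG} can be improved by using more test locations and placing them better. The test estimates a vector $\mathbf u$ of $J$ covariances between features of $X$ and features of $Y$, and whitens it by its covariance matrix $\boldsymbol\Sigma$. The features are tuned to maximize $\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u$. One location is enough for consistency, while five or ten are recommended in practice. The gain from using several is hard to bound, because whitening lets nearly identical features cancel and form new ones. The power bound of \citet[Theorem 7]{JSG} sets this aside by assuming that $\boldsymbol\Sigma^{-1}$ is bounded.

Tests at finitely many locations were developed by \citet{Chw}, and tuned by \citet{JSCG}. The effect of $J$ was examined by simulation in \citet[Appendix C]{JSG} and \citet{FSSD}. Later theory has mostly treated other statistics. Tests based on the Hilbert-Schmidt Independence Criterion \citep[HSIC;][]{HSIC} are minimax optimal over smoothness classes in fixed dimension \citep{LiYuan,Albert,Shekhar}, and \citet{ChoiKim} give numbers of random features that suffice for optimal two-sample testing. Fourier feature pairs and deep kernels have been learned by \citet{Ren} and \citet{Xu}. These works do not bound the signal available to the best $J$ locations.

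Our tools come from the Fock space of \citet{Bargmann}, in which Gaussian features become exponentials. A sum of $J$ exponentials can be split into a tensor of rank at most $J$, a device familiar in quantum optics \citep{VogelSperling}. Together with the classical bound on Hankel forms \citep{JPR}, this compares $J$ locations with one complex location at a cost of $J4^d$. In high dimensions that cost is too large: on the Gaussian sign problem it gives nothing. We also use the extrapolation method of \citet{Turan} and a trace inequality underlying the work of \citet{Vybiral}. Related univariate inequalities appear in \citet{Erdelyi} and \citet{EMM}.

The main new step replaces $4^d$ by $e^{o(d)}$. We split into many factors, and show from second-order optimality that the factors of a best rank-one approximation are close to a common exponential. In this way subexponentially many locations reduce to one complex location, while $o(d)$ locations reduce to one real location. We then compute the exact exponential rates on the Gaussian sign problem, which \citet{JSG} use to show the benefit of tuning.

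Our upper bounds concern the population criterion and, through it, local asymptotic power. We do not bound finite-sample power from above, and we do not study how to find the best location.

\section{Test Locations and the NFSIC Objective}

We make two comparisons: first with one real location, and then with one complex location.

\subsection{A Small Number of Locations}

Let $(X,Y)\sim P$ on $\R^{d_x}\times\R^{d_y}$, and let $d:=d_x+d_y$. The Gaussian features are
\[
k_v(x):=\exp\Big(-\frac{\sum_i(x_i-v_i)^2}{2\sigma_x^2}\Big),\qquad
l_w(y):=\exp\Big(-\frac{\sum_i(y_i-w_i)^2}{2\sigma_y^2}\Big).
\]
Put $\tilde k_v:=k_v-\E_Pk_v(X)$, $\tilde l_w:=l_w-\E_Pl_w(Y)$ and $u(v,w):=\E_P[\tilde k_v(X)\tilde l_w(Y)]$. For locations $V=\{(v_j,w_j)\}_{j=1}^J$, let $\mathbf u$ and $\boldsymbol\Sigma$ be the mean and covariance of $(\tilde k_{v_j}(X)\tilde l_{w_j}(Y))_{j=1}^J$. With $0/0:=0$, define
\[
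\lambda(V):=\sup_{c\in\R^J}\frac{(c^\top\mathbf u)^2}{c^\top\boldsymbol\Sigma c},
\qquad
\Lambda_J:=\sup_{|V|\le J}\lambda(V).
\]
When $\boldsymbol\Sigma$ is invertible, $n\lambda(V)=n\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u$ is the population $\mathrm{NFSIC}^2$ at sample size $n$. Regularizing $\boldsymbol\Sigma$ only lowers it. The power bound of \citet{JSG} applies only once this quantity exceeds the test threshold.

\begin{assumption}\label{as}
For $P_0:=\mathcal N(0,I_d)$ and some $M\ge1$, we have $M^{-1}\le \mathrm dP/\mathrm dP_0\le M$. The variables $X$ and $Y$ are dependent, and $0<\sigma_x,\sigma_y\le\sigma_u$.
\end{assumption}

Throughout this section, $C$ denotes constants that depend only on $\sigma_u$. The comparisons in Theorems \ref{thm:few} and \ref{thm:many} therefore persist when the bandwidths are also optimized over a range bounded above.

\begin{thm}[Each location gains at most a logarithm]\label{thm:few}
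Under Assumption \ref{as}, for all integers $J,R\ge1$,
\[
\Lambda_J\le M^8C^JR^{2(J-1)}\Lambda_1^{1-1/R^2}.
\]
In particular, $\Lambda_J\le M^8C^J\Lambda_1\log^{J-1}(e+1/\Lambda_1)$.
\end{thm}

\begin{proof}[Proof (sketch)]
If the normalized witness $u$ is small at all real locations, then it is small at nearby complex locations. A combination of $J$ real features depends only weakly on the remaining ones. Details are in Appendix \ref{app:few}.
\end{proof}

No constant depends on the dimension, and the power $J-1$ is optimal (Section \ref{sec:toy}). Letting $R$ grow slowly shows that $\Lambda_J\le e^{o(d)}\Lambda_1$ whenever $J=o(d)$, $\log M=o(d)$ and $\Lambda_1\ge e^{-\mathcal O(d)}$.

\subsection{Many Locations and One Complex Location}

The formulas for $k_v$, $l_w$ and $u(v,w)$ make sense for complex $v$ and $w$.

\begin{defn}[Complex test location]
For $(v,w)\in\C^{d_x}\times\C^{d_y}$, let
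\[
\lambda(v,w):=\frac{|u(v,w)|^2}{\E_P|\tilde k_v(X)\tilde l_w(Y)-u(v,w)|^2},
\qquad \Lambda^{\C}:=\sup_{v,w}\lambda(v,w).
\]
\end{defn}

A complex location is a Gaussian window multiplied by a plane wave. Purely imaginary locations give the features of the smooth characteristic function test of \citet{Chw}. The real and imaginary parts of $u(v,w)$ can be estimated in $\mathcal O(nd)$ time. Whitening this pair as in NFSIC gives a population criterion of at least $n\lambda(v,w)$.

\begin{thm}[Many real locations are matched by one complex location]\label{thm:many}
Under Assumption \ref{as}, for all integers $J,m\ge1$,
\[
\Lambda_J\le M^4\,(2J)^{C+2m}\,\big(e(m+1)\big)^{\min(d,2J)/m}\,\Lambda^{\C}.
\]
In particular,
\begin{enumerate}
\item if $\log J=o(d)$ and $\log M=o(d)$, then $\Lambda_J\le e^{o(d)}\Lambda^{\C}$;
\item in every dimension, $\Lambda_J\le M^4e^{C\sqrt J\log(2J)}\Lambda^{\C}$.
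\end{enumerate}
\end{thm}

\begin{proof}[Proof (sketch)]
A combination of $J$ features splits into a tensor of order $m+2$ and rank at most $J$, whatever its coefficients. It is therefore enough to test the witness against rank-one tensors. Lemma \ref{lem:key} compares these with single complex locations. Details are in Appendix \ref{app:many}.
\end{proof}

The next result shows that complex locations cannot be left out of such a comparison.

\begin{prop}[Colliding real locations imitate a complex one]\label{prop:conv}
Let Assumption \ref{as} hold and $\lambda(v,w)>0$. Suppose that
\[
J\ge e^2\Big(\frac{|\mathrm{Im}\,v|^2}{\sigma_x^4+2\sigma_x^2}+\frac{|\mathrm{Im}\,w|^2}{\sigma_y^4+2\sigma_y^2}\Big)
\quad\text{and}\quad J\ge\log\frac{CM^5}{\lambda(v,w)}.
\]
Then $\Lambda_J\ge\lambda(v,w)/(CM^4)$. The bound is approached by collinear locations that all tend to $\mathrm{Re}(v,w)$.
\end{prop}

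We do not determine the worst-case order of $\Lambda_J/\Lambda^{\C}$. Section \ref{sec:toy} shows that it is at least $J^{1.44}$. It is quasi-polynomial when the dependence is itself built from $J$ features.

\begin{prop}[Dependence made of $J$ features]\label{prop:span}
Let Assumption \ref{as} hold. If $\mathrm d(P-P_xP_y)/\mathrm dP_0$ is a linear combination of $J$ functions $k_v\otimes l_w$, then $\sup_{J'}\Lambda_{J'}\le M^4e^{C\log^2(2J)}\Lambda^{\C}$.
\end{prop}

Both propositions are proved in Appendix \ref{app:props}.

\section{Toy Problems}\label{sec:toy}

We solve three problems. In the first two, $\sigma_x=\sigma_y=1$ and Assumption \ref{as} holds with $M=2$. Proofs are in Appendix \ref{app:toy}.

\medskip\noindent\textbf{1. Sinusoid.} Let $d_x=d_y=1$ and $\mathrm dP/\mathrm dP_0=1+\frac12\sin(\omega x)\sin(\omega y)$. This is a version of the Sin problem of \citet{JSG} with Gaussian marginals. For fixed $J$, as $\omega\to\infty$,
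\begin{equation}\label{eq:sin}
\Lambda_J\asymp\omega^{2(J-1)}e^{-\omega^2},\qquad \Lambda^{\C}\asymp1 .
\end{equation}
Thus Theorem \ref{thm:few} has the correct power of the logarithm. The rate is attained by $J$ locations within distance $\mathcal O(1/\omega)$ of one another. Ill-conditioning is unavoidable, since $\lambda(V)\le J\Lambda_1\|\mathbf R^{-1}\|_{\mathrm{op}}$ for the correlation matrix $\mathbf R$ of $\boldsymbol\Sigma$. Nearby locations were found redundant in an example of \citet[Appendix B]{JSG}, but here they produce the entire gain.

\medskip\noindent\textbf{2. Product.} Let $\mathrm dP/\mathrm dP_0=1+c\,k_0(x)l_0(y)\prod_ix_i\prod_iy_i$ with $0<c\le\frac12$. For $J=2^d$,
\begin{equation}\label{eq:prod}
\Lambda_J\gtrsim e^d\Lambda^{\C}=J^{1/\log 2}\Lambda^{\C}.
\end{equation}
Hence the gain can be superlinear in $J$, and claim 1 of Theorem \ref{thm:many} fails for exponentially many locations.

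\medskip\noindent\textbf{3. Gaussian Sign (GSign).} Let $X\sim\mathcal N(0,I_D)$, $\chi(x):=\prod_{i=1}^D\sgn(x_i)$, and $Y=|Z|\chi(X)$ for an independent $Z\sim\mathcal N(0,1)$. This is the benchmark of \citet{JSG} without modification. Define
\[
a_{\R}:=\sup_{s>1,\ \xi>0}\frac{2s}{1+s^2}\erf(\xi)^2e^{-2\xi^2/s^2},
\qquad
a_{\C}:=\frac4\pi\max_{\eta>0}\Big(e^{-\eta^2}\!\int_0^\eta e^{r^2}\mathrm dr\Big)^2 .
\]
We have $0.364<a_{\R}<0.365$ and $a_{\C}=0.3727\ldots$, so that $1/a_{\R}\approx2.75$ and $1/a_{\C}\approx2.68$.

\begin{thm}[Exact exponents on GSign]\label{thm:gsign}
Let $\Lambda_J^*$ be the supremum of $\Lambda_J$ over all $\sigma_x,\sigma_y>0$. As $D\to\infty$,
\[
(\Lambda_J^*)^{1/D}\to
\begin{cases}
a_{\R}&\text{if }J=o(D),\\
a_{\C}&\text{if }J\ge13D\text{ and }\log J=o(D).
\end{cases}
\]
\end{thm}

The exponent improves while $J$ is proportional to $D$, and then stays fixed for all subexponential $J$. To compare tests, let $P_\varepsilon$ have density $1+\varepsilon\chi(x)\sgn(y)$ with respect to $P_0$, for $0<\varepsilon\le1$. GSign is the case $\varepsilon=1$.

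\begin{prop}[HSIC is exponentially more sample efficient]\label{prop:hsic}
Fix $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item Take $\sigma_x^2=1/6$ and $\sigma_y=1$, and reject when the unbiased HSIC statistic exceeds its $(1-\alpha)$-quantile under $P_0$. This test has power at least $1-\beta$ against $P_\varepsilon$ whenever $n\varepsilon^2\ge C_{\alpha,\beta}\,2.46^D$.
\item Let $n\varepsilon^2=2.5^D$ and $\log J=o(D)$. Consider the level-$\alpha$ NFSIC test with the $\chi^2(J)$ threshold and regularization tending to zero. Its parameters may be chosen on an independent sample, from any class that does not depend on $n$ and on which $\boldsymbol\Sigma^{-1}$ is bounded under $P_0$. As $n\to\infty$ and then $D\to\infty$, its power against $P_\varepsilon$ is at most $\alpha+o(1)$.
\end{enumerate}
\end{prop}

The experiments of \citet{JSG} rank the two tests the other way on GSign. They use $D\le6$ and the median heuristic for HSIC, so there is no contradiction. The comparison here is of sample sizes, and HSIC remains the more expensive statistic to compute.

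\appendix
\begin{center}{\large Supplementary Material}\end{center}

\section{Notation and Reductions}

\paragraph{Overview of the proofs}
This section turns $\lambda(V)$ into the correlation of an entire function with a sum of $J$ exponentials. The main proofs then apply the inequalities of Appendix \ref{app:helper}, which involve no statistics.

\paragraph{The Fock space}
Write $a\cdot z:=\sum_ia_iz_i$. Inner products are linear in the first argument. Let $Z$ have density $\pi^{-D}e^{-|z|^2}$ on $\C^D$. The Fock space $\F$ consists of the entire functions with $\|F\|^2:=\E|F(Z)|^2<\infty$; its standard properties are listed in Lemma \ref{ext:fock}. For entire $U$, put
\[
\|U\|_{\C}:=\sup_{z\in\C^D}|U(z)|e^{-|z|^2/2},\qquad
\|U\|_{\R}:=\sup_{z\in\R^D}|U(z)|e^{-|z|^2/2}.
\]
Both are at most $\|U\|$. A \emph{$J$-sum} is a function $\sum_{j=1}^Jc_je^{a_j\cdot z}$. We call it \emph{real} if all $a_j$ are real. The splitting map
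\[
(S_qF)(z^1,\ldots,z^q):=F\big((z^1+\cdots+z^q)/\sqrt q\big)
\]
is an isometry from $\F$ into $\F^{\otimes q}$. It sends $e^{a\cdot z}$ to $(e^{a\cdot z/\sqrt q})^{\otimes q}$. We regard $S_2F$ as a Hilbert-Schmidt operator, whose rank is at most $J$ when $F$ is a $J$-sum.

\paragraph{Features as exponentials}
For one variable of dimension $D$ and bandwidth $\sigma$, let $t:=\sigma^{-2}$, $s:=\sqrt{1+2t}$ and
\[
e_a(x):=s^{D/2}\exp\big(-t|x|^2/2+s\,a\cdot x-a\cdot a/2\big),\qquad a\in\C^D.
\]
Then $k_v$ is a nonzero multiple of $e_a$ with $a=tv/s$. A Gaussian integral gives $\ip{e_a,e_b}=e^{a\cdot\bar b}$ in $L^2(\mathcal N(0,I_D))$. The $e_a$ span a dense subspace, by uniqueness of Fourier transforms. So $e_a\mapsto e^{a\cdot z}$ extends to a unitary map $B$ onto $\F$, and
\[
\|Bg\|_{\C}=\sup_{v\in\C^D}|\ip{k_v,g}|/\|k_v\|.
\]
The same holds with $\R$ in place of $\C$. On $L^2(P_0)$, we let $B$ denote the tensor product of the maps for $X$ and $Y$.

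\begin{lem}[Features cannot easily form a constant]\label{lem:const}
Let $\theta:=(s-1)/(s+1)$. The singular values of $S_2B1$ are $(1-\theta^2)^{D/2}\theta^{|\nu|}$, where $\nu\in\{0,1,\ldots\}^D$ and $|\nu|:=\sum_i\nu_i$. Every combination $f$ of $J$ features, real or complex, satisfies
\[
\|f-\ip{f,1}\|^2\ge\max\{\theta^{2J},\,1-J(1-\theta^2)^D\}\,\|f\|^2 .
\]
\end{lem}

\begin{proof}
Let $\hat f\in L^2(\R^D)$ be $f$ times the square root of the normal density. The isometry that sends $f$ to
$\hat f\big(\tfrac{x+x'}{\sqrt2}\big)\hat e_0\big(\tfrac{x-x'}{\sqrt2}\big)$
maps $e_a$ to $\hat e_{a/\sqrt2}\otimes\hat e_{a/\sqrt2}$. It therefore represents $S_2B$. It maps $1$ to a multiple of $\exp(-|x+x'|^2/8-s^2|x-x'|^2/8)$. After rescaling, Lemma \ref{ext:mehler} gives the singular values.

Their squares form a product of geometric distributions. Any $J$ of the squares sum to at most $J(1-\theta^2)^D$. They also sum to at most $1-\theta^{2J}$, since they involve at most $J$ values of $\nu_1$. As $S_2Bf$ has rank at most $J$, the ratio $|\ip{f,1}|^2/\|f\|^2$ is at most the sum of the $J$ largest squares.
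\end{proof}

Under Assumption \ref{as}, both variables have $\theta\ge\theta_u$, where $\theta_u>0$ depends only on $\sigma_u$. Let
\[
h:=\mathrm d(P-P_xP_y)/\mathrm dP_0,\qquad U:=Bh,
\]
so that $\|U\|=\|h\|\le M^2$. Let $\Pi$ be the orthogonal projection of $L^2(P_0)$ that centers in both $x$ and $y$. Then $\Pi h=h$. For $\phi=\sum_{j=1}^Jc_jk_{v_j}\otimes l_{w_j}$, with real or complex parameters, put $\tilde\phi:=\sum_jc_j\tilde k_{v_j}\otimes\tilde l_{w_j}$. Then $\E_P\tilde\phi=\ip{\phi,h}=\ip{\Pi\phi,h}$, and $\lambda(V)$ is the supremum of $\ip{\phi,h}^2/\Var_P\tilde\phi$ over real $c$.

\begin{lem}[Variance bounds]\label{lem:var}
Under Assumption \ref{as},
\[
M^{-1}\theta_u^{4J}\|\phi\|^2\le M^{-1}\|\Pi\phi\|^2\le\Var_P\tilde\phi\le16M^3\|\phi\|^2 .
\]
In particular, $\|U\|_{\R}^2/(16M^3)\le\Lambda_1\le M\theta_u^{-4}\|U\|_{\R}^2$. The same inequalities relate $\Lambda^{\C}$ to $\|U\|_{\C}^2$.
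\end{lem}

\begin{proof}
The first inequality is Lemma \ref{lem:const} applied to each tensor factor. The second holds because $\Var_P\tilde\phi\ge M^{-1}\|\tilde\phi-\E_P\tilde\phi\|^2$ and $\Pi(\tilde\phi-\E_P\tilde\phi)=\Pi\phi$. For the third, centering one variable under $P$ has norm at most $1+\sqrt M$ on $L^2(P_0)$. Hence $\E_P|\tilde\phi|^2\le M(1+\sqrt M)^4\|\phi\|^2$. The last claims are the case $J=1$.
\end{proof}

\section{Proof of Theorem \ref{thm:few}}\label{app:few}

For real locations, $B\phi$ is a real $J$-sum. Lemmas \ref{lem:var} and \ref{lem:real} give
\[
\Lambda_J\le M\theta_u^{-4J}\,J^24^J(2eR)^{2(J-1)}\,(16M^3\Lambda_1)^{1-1/R^2}M^{4/R^2}.
\]
This is the first claim. For the second, let $L:=\log(e+1/\Lambda_1)$ and $R:=\lceil\sqrt L\rceil$. Then $R^2\le4L$ and $\Lambda_1^{-1/R^2}\le e$. \qed

\section{Proof of Theorem \ref{thm:many}}\label{app:many}

The factor $\theta_u^{-4J}$ is now too large, so we treat the centering directly. Consider first one variable, of dimension $D$. Let $f$ be a combination of $J$ features, $c:=\ip{f,1}$ and $G:=f-c$. We claim that for every $g$ with $\ip{g,1}=0$,
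\begin{equation}\label{eq:one}
|\ip{G,g}|^2\le K_D\|G\|^2\|Bg\|_{\C}^2,\qquad K_D:=(2J)^{C+m}\big(e(m+1)\big)^{\min(D,J)/m}.
\end{equation}

\paragraph{The case $J(1-\theta^2)^D\le1/2$}
Here $\ip{G,g}=\ip{f,g}$, and $\|f\|^2\le2\|G\|^2$ by Lemma \ref{lem:const}. Lemma \ref{lem:sum} gives \eqref{eq:one}.

\paragraph{The case $J(1-\theta^2)^D>1/2$}
Here $D\le\theta_u^{-2}\log(2J)$. Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $S_2B1$. The operator $H:=S_2BG$ differs from $-cS_2B1$ by rank at most $J$. Hence $|c|\tau_{J+1}\le\|H\|_{\mathrm{op}}\le\|G\|$, and the $(J+i)$th singular value of $H$ is at most $|c|\tau_i$. Its trace norm therefore satisfies
\[
\|H\|_{\mathrm{tr}}\le\Big(2J+\sum_{i>J}\tau_i/\tau_{J+1}\Big)\|G\|.
\]
Suppose that $\tau_{J+1}$ corresponds to $|\nu|=p$, so $p\ge1$. At most $J$ indices have $|\nu|=p-1$, and thus at most $DJ$ have $|\nu|=p$. Every index with $|\nu|\ge p$ is the sum of one of these and another index. Consequently,
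\[
\sum_{i>J}\tau_i/\tau_{J+1}\le DJ(1-\theta)^{-D}\le DJ\,2^D(1-\theta^2)^{-D}\le 2^{D+1}DJ^2 .
\]
By Lemma \ref{lem:key} with $q=2$, we have $|\ip{G,g}|\le2^D\|H\|_{\mathrm{tr}}\|Bg\|_{\C}$. The bound on $D$ makes all the prefactors powers of $2J$, which proves \eqref{eq:one}.

\paragraph{Combining the two variables}
A singular value decomposition gives $\Pi\phi=\sum_{i\le J}b_iG_i\otimes G_i'$. Here $\sum_ib_i^2=\|\Pi\phi\|^2$, and $G_i,G_i'$ are centered combinations of $J$ features with unit norm. Integrating $h$ against any function of one variable leaves a centered function of the other. We may therefore apply \eqref{eq:one} in $x$ and then in $y$, which gives $|\ip{G_i\otimes G_i',h}|^2\le K_{d_x}K_{d_y}\|U\|_{\C}^2$. By Cauchy--Schwarz and Lemma \ref{lem:var},
\[
\Lambda_J\le16M^4JK_{d_x}K_{d_y}\Lambda^{\C}.
\]
This is the stated bound. Claim 1 follows by letting $m$ grow slowly, and claim 2 by taking $m=\lceil\sqrt J\rceil$. \qed

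\section{Proofs of Propositions \ref{prop:conv} and \ref{prop:span}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
Let $a\in\C^d$ correspond to $(v,w)$, and let $\rho:=|U(\bar a)|^2e^{-|a|^2}$. Lemma \ref{lem:var} gives $\rho\ge\theta_u^4\lambda(v,w)/M$. The first hypothesis says that $J\ge e^2|\mathrm{Im}\,a|^2$. The second ensures $e^{-J/2}\|U\|\le\sqrt\rho/2$. By Lemma \ref{lem:trunc}, there are combinations $\phi$ of $J$ colliding real features with $\liminf|\ip{\phi,h}|^2/\|\phi\|^2\ge\rho/4$. Since $h$ is real, either $\mathrm{Re}\,\phi$ or $\mathrm{Im}\,\phi$ has at least the same ratio as $\phi$. Lemma \ref{lem:var} then gives $\Lambda_J\ge\rho/(64M^3)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:span}]
Lemma \ref{lem:var} gives $\Lambda_{J'}\le M\|U\|^2$. It is thus enough to show that $\|U\|\le e^{C\log^2(2J)}\|U\|_{\C}$ for every $J$-sum $U$. Define
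\[
N_p(F)^p:=\E|F(\sqrt{2/p}\,Z)|^p=\Big(\frac p{2\pi}\Big)^{d}\int\big(|F(z)|e^{-|z|^2/2}\big)^p\,\mathrm dz .
\]
Then $N_2(U)=\|U\|$, and $N_p(U)\to\|U\|_{\C}$ as $p\to\infty$. If $F=\sum_ic_ie^{a_i\cdot z}$ is an $r$-sum and $H:=S_2F$, then
\[
\operatorname{tr}\big[(H^*H)^2\big]=\sum_{i,j,k,l}c_i\bar c_jc_k\bar c_l\,e^{(a_i+a_k)\cdot(\bar a_j+\bar a_l)/2}=N_4(F)^4 .
\]
Since $H$ has rank at most $r$, we get $N_2(F)^4\le rN_4(F)^4$. Apply this to $F(z)=U(z/\sqrt k)^k$, which has at most $r_k:=\binom{J+k-1}{k}$ terms. It gives $N_{2k}(U)\le r_k^{1/(4k)}N_{4k}(U)$. Now multiply over $k=1,2,4,\ldots$, using $r_k\le J^k$ for $k\le J$ and $r_k\le(2ek/J)^J$ for $k>J$.
\end{proof}

\section{Proofs for the Toy Problems}\label{app:toy}

\paragraph{Proof of \eqref{eq:sin}}
Gaussian integrals give
\[
u(v,w)=\tfrac14e^{-\omega^2/2-(v^2+w^2)/4}\sin(\omega v/2)\sin(\omega w/2),
\]
and $\|k_v\|^2=3^{-1/2}e^{-v^2/3}$ for real $v$. By Lemma \ref{lem:var}, $\Lambda_1\asymp e^{-\omega^2}$. Theorem \ref{thm:few} then gives the upper bound on $\Lambda_J$.

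For the lower bound, take $v_j=(2j+1)\pi/\omega$, $w_j=\pi/\omega$ and $c_j=(-1)^j\binom{J-1}{j}$ for $0\le j<J$. All terms of $\ip{\phi,h}$ are positive and of order $e^{-\omega^2/2}$. The function $\phi$ is a finite difference of order $J-1$ of a smooth $L^2$-valued map, so $\|\phi\|=\mathcal O(\omega^{-(J-1)})$. Lemma \ref{lem:var} gives the claim. Finally, $v=w=i\omega$ gives $|u|\to1/16$ and $|u|/(\|k_v\|\|l_w\|)\asymp1$ once $k_v$ and $l_w$ are each divided by the constant $e^{\omega^2/2}$. Since also $\|U\|_{\C}\le\|h\|\le1$, we have $\Lambda^{\C}\asymp1$.

\paragraph{Proof of \eqref{eq:prod}}
The function $h$ is a multiple of $\partial_{a_1}\cdots\partial_{a_d}e_a$ at $a=0$. So $U$ is a multiple of $z_1\cdots z_d$, and $\|U\|_{\C}^2=e^{-d}\|h\|^2$. Finite differences show that $h$ is a limit of combinations of $2^d$ real features. Apply Lemma \ref{lem:var}.

\subsection{Proof of Theorem \ref{thm:gsign}}

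\paragraph{One coordinate}
Write a univariate feature as a multiple of $g(x)=e^{-tx^2/2+bx}$, and put $\zeta=\xi+i\eta:=b/\sqrt{2(1+t)}$. Then $\ip{g,\sgn}=(1+t)^{-1/2}e^{\zeta^2}\erf\zeta$ and $\|g\|^2=s^{-1}e^{2(1+s^2)\xi^2/s^2}$. Hence
\begin{equation}\label{eq:coord}
\frac{|\ip{g,\sgn}|^2}{\|g\|^2}=\frac{2s}{1+s^2}\,|\erf\zeta|^2\,e^{-2\eta^2-2\xi^2/s^2}.
\end{equation}
The supremum over all bandwidths and real locations is $a_{\R}$. For complex locations, we use
\[
|\erf\zeta|\,e^{-\eta^2-\xi^2/s^2}\le\frac{2|\zeta|}{\sqrt\pi}\int_0^1e^{-r^2(\xi^2-\eta^2)-\eta^2-\xi^2/s^2}\,\mathrm dr .
\]
For fixed $|\zeta|$, the right side is convex in $\xi^2\in[0,|\zeta|^2]$, and equality holds at both endpoints. So it is enough to consider real or imaginary $\zeta$. On the imaginary axis the supremum of \eqref{eq:coord} is $a_{\C}$. It is approached as $s\downarrow1$ at $\eta_*=0.9241\ldots$, where Dawson's integral takes its maximum $0.54104\ldots$.

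We next check that $a_{\R}<a_{\C}$. The inequality $e^{-y}\le(3/(8ey))^{3/8}$ gives
\[
a_{\R}\le\Big(\frac3{16e}\Big)^{3/8}\sup_s\frac{2s^{7/4}}{1+s^2}\ \sup_\xi\frac{\erf(\xi)^2}{\xi^{3/4}} .
\]
The first supremum is attained at $s^2=7$, and the first two factors multiply to less than $0.5035$. The logarithm of $\erf(\xi)^2\xi^{-3/4}$ is concave in $\log\xi$, because $e^{\xi^2}\erf(\xi)/\xi$ is increasing. Its slope is positive at $\xi=1.1$ and lies in $(-0.006,0)$ at $\xi=1.17$, where $\erf(\xi)=0.90200\ldots$. The tangent at $1.17$ bounds the last supremum by $0.724$. Thus $a_{\R}<0.365<a_{\C}$, and the supremum of \eqref{eq:coord} is $a_{\C}$. The point $(s,\xi)=(2.7,1.17)$ shows that $a_{\R}>0.364$.

Since $\chi$ is a product, $\|B\chi\|_{\R}^2\le a_{\R}^D$ and $\|B\chi\|_{\C}^2\le a_{\C}^D$ for every $\sigma_x$.

\paragraph{Upper bounds}
Assumption \ref{as} fails for GSign, so we argue directly. Let $\pi_J$ be the supremum of $\ip{f,\chi}^2/\Var f$ over all $\sigma_x$ and all real combinations $f$ of $J$ real features. Replace $f$ by its odd part in $x_1$. This is a combination of $2J$ features with the same inner product, and its squared norm is at most $\Var f$. Lemmas \ref{lem:real} and \ref{lem:sum} give, for all $R$ and $m$,
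\[
\pi_J\le(2J)^24^{2J}(2eR)^{4J}a_{\R}^{D(1-1/R^2)},\qquad
\pi_J\le(2J)^{m+1}\big(e(m+1)\big)^{D/m}a_{\C}^D .
\]
So $\limsup\pi_J^{1/D}$ is at most $a_{\R}$ if $J=o(D)$, and at most $a_{\C}$ if $\log J=o(D)$.

Given $\phi$, let $G:=\sum_jc_j\ip{l_{w_j},\sgn}\tilde k_{v_j}$. Under GSign, $\E[\tilde\phi\mid X]=\chi(X)G(X)$. Therefore $\E\tilde\phi=\ip{G,\chi}$ and $\Var\tilde\phi\ge\|G\|^2-\ip{G,\chi}^2$. It follows that $\Lambda_J^*\le\pi_J/(1-\pi_J)$.

\paragraph{Lower bounds}
Take $\sigma_y=1$ and $\phi=f\otimes l_1$. The marginals are Gaussian and $P\le2P_0$, so $\Var\tilde\phi\le2\|\phi\|^2$. Hence $\Lambda_J^*\ge c\ip{f,\chi}^2/\|f\|^2$ for an absolute $c>0$. A single feature gives $\Lambda_1^*\ge c\,a_{\R}^D$.

For $J\ge13D$, take $\zeta=i\eta_*$ in each coordinate. Choose $\sigma_x$ so large that the $D$th power of \eqref{eq:coord} is at least $a_{\C}^D/2$. Here $e^2|\mathrm{Im}\,a|^2\le2e^2\eta_*^2D<13D$. Lemma \ref{lem:trunc}, followed by taking real or imaginary parts, gives
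\[
\Lambda_J^*\ge c\,\big((a_{\C}^D/2)^{1/2}-e^{-13D/2}\big)^2\ge c\,a_{\C}^D/4 .\tag*{\qed}
\]

\subsection{Proof of Proposition \ref{prop:hsic}}

\paragraph{Claim 1}
Let $\mathcal K$ be the integral operator of the product kernel on $L^2(P_0)$, and let $\kappa$ be its Hilbert-Schmidt norm. Put $h:=\chi\otimes\sgn$ and $A:=\ip{\mathcal Kh,h}$. Under $P_\varepsilon$ we have $u=\varepsilon\mathcal Kh$, and HSIC equals $\varepsilon^2A$. For independent standard normal $X,X'$,
\[
\E\big[e^{-t(X-X')^2/2}\sgn(XX')\big]=\frac{2\arcsin(t/(1+t))}{\pi\sqrt{1+2t}},
\qquad \E e^{-t(X-X')^2}=\frac1{\sqrt{1+4t}} .
\]
With $t=6$, this gives $A/\kappa=c\,b^D$, where $c>0$ is absolute and $b=\sqrt{5/13}\,\frac2\pi\arcsin\frac67=0.40654\ldots>1/2.46$.

The unbiased statistic is a U-statistic of order four. Its core is a fixed combination of terms $k_{x_i}(x_j)l_{y_p}(y_q)$ with $i\ne j$ and $p\ne q$. Each term has second moment $\kappa^2$ under $P_0$, and so at most $16\kappa^2$ under $P_\varepsilon$. The conditional mean of the core given one observation is $\frac12\Pi u$ plus a constant. Its variance is at most $\frac12\|u\|^2\le\frac12\kappa\varepsilon^2A$, since $\mathcal K$ is positive with norm at most $\kappa$. By Lemma \ref{ext:hoeff}, the statistic has variance $\mathcal O(\kappa\varepsilon^2A/n+\kappa^2/n^2)$. Chebyshev's inequality bounds the null quantile by $C_\alpha\kappa/n$. A second application gives power $1-\beta$ once $n\varepsilon^2A/\kappa$ is large enough.

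\paragraph{Claim 2}
Fix $D$, $J$ and any sequence of parameters from the class. Let $\boldsymbol\Sigma_0$ be the covariance under $P_0$. The estimate $\hat{\mathbf u}$ is a mean of bounded independent vectors, up to $\mathcal O_P(1/n)$. The regularized covariance estimate is $\boldsymbol\Sigma_0+o_P(1)$. Lindeberg's theorem gives $\sqrt n\,\boldsymbol\Sigma_0^{-1/2}(\hat{\mathbf u}-\mathbf u)\to\mathcal N(0,I_J)$ in distribution.

With $G$ as above, $c^\top\mathbf u=\varepsilon\ip{G,\chi}$ and $c^\top\boldsymbol\Sigma_0c=\|\Pi\phi\|^2\ge\|G\|^2$. So $n\mathbf u^\top\boldsymbol\Sigma_0^{-1}\mathbf u\le2.5^D\pi_J$. A shift by $\mu$ changes $\mathcal N(0,I_J)$ by at most $|\mu|$ in total variation. The limiting power is therefore at most $\alpha+(2.5^D\pi_J)^{1/2}$. This holds along every sequence, so it holds uniformly over the class, and we may condition on the tuning sample. Finally, $2.5\,a_{\C}<1$. \qed

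\section{Helper Lemmas}\label{app:helper}

For $U\in\F$ on $\C^D$, let $\|U\|_{(q)}$ be the supremum of $|\ip{f_1\otimes\cdots\otimes f_q,S_qU}|$ over unit vectors $f_i\in\F$. The case $q=2$ below is the classical Hankel bound.

\begin{lem}[Rank-one tensors and complex locations]\label{lem:key}
We have $\|U\|_{(2)}\le2^D\|U\|_{\C}$. For every integer $m\ge1$,
\[
\|U\|_{(m+2)}^2\le\big(e(m+1)\big)^{D/m}\|U\|_{\C}^2 .
\]
\end{lem}

\begin{proof}
Testing against exponentials shows that $S_2^*(f\otimes g)(z)=(fg)(z/\sqrt2)$. Therefore
\[
|\ip{f\otimes g,S_2U}|\le\|U\|_{\C}\,\pi^{-D}\!\int|(fg)(z/\sqrt2)|\,e^{-|z|^2/2}\,\mathrm dz\le2^D\|U\|_{\C}\|f\|\|g\|.
\]
Now let $q:=m+2$ and $A:=\|U\|_{(q)}$. Both sides of the claim are continuous on $\F$, so we may take $U$ to be a nonzero polynomial. Define the multilinear form
\[
T(g_1,\ldots,g_q):=\ip{g_1\otimes\cdots\otimes g_q,S_qU}/A ,
\]
which has norm one. It depends only on finite-dimensional projections of its arguments, so there are unit polynomials $f_i$ with $T(f_1,\ldots,f_q)=1$. We use two properties.
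\begin{enumerate}
\item[(a)] If $f_i$ alone is replaced by $g$, the value of $T$ is $\ip{g,f_i}$. Indeed, this functional has norm at most one and equals one at $f_i$.
\item[(b)] A factor $z_r$ can be moved from any argument of $T$ to any other. Indeed, multiplication by $z_r$ is adjoint to $\partial_r$, and $\partial S_qU/\partial z^i_r$ does not depend on $i$.
\end{enumerate}

\emph{Step 1: centering.} By (a) and (b), $\mu_r:=\ip{z_rf_i,f_i}$ does not depend on $i$. The vector $\mu$ is the mean of the density $\pi^{-D}|f_i(z)|^2e^{-|z|^2}$. The translations $W_b$ of Lemma \ref{ext:fock} satisfy $W_b^{\otimes q}S_q=S_qW_{\sqrt q\,b}$. Replace each $f_i$ by $W_\mu f_i$, and $U$ by $W_{\sqrt q\,\mu}U$. This preserves $A$, $\|U\|_{\C}$, (a) and (b). Now $z_rf_i$ and $\partial_rf_i$ are orthogonal to $f_i$. All functions involved are polynomials times exponentials.

\emph{Step 2: second-order optimality.} Fix a coordinate $r$. Let $n_i:=\|\partial_rf_i\|^2$, so that $\|z_rf_i\|^2=n_i+1$. For $|\zeta|=1$, put
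\[
g_i:=(q-1)\zeta\,\partial_rf_i+\bar\zeta\,z_rf_i ,
\]
which is orthogonal to $f_i$. For real $\epsilon$,
\[
\mathrm{Re}\,T(f_1+\epsilon g_1,\ldots,f_q+\epsilon g_q)\le\prod_i(1+\epsilon^2\|g_i\|^2)^{1/2}.
\]
The linear terms vanish by (a). Let $T_{ij}$ denote $T$ with only arguments $i$ and $j$ changed. Comparing quadratic terms gives
\[
\mathrm{Re}\sum_{i<j}T_{ij}(g_i,g_j)\le\frac12\sum_i\|g_i\|^2 .
\]
By (b) and (a), $T_{ij}(\partial_rf_i,z_rf_j)=\ip{z_r\partial_rf_i,f_i}=n_i$. Likewise $T_{ij}(z_rf_i,\partial_rf_j)=n_j$. Averaging over $\zeta$ removes the terms in $\zeta^2$ and $\bar\zeta^2$, and leaves
\[
(q-1)^2\sum_in_i\le\frac12\Big((q-1)^2\sum_in_i+\sum_in_i+q\Big).
\]
Hence $\sum_in_i\le1/(q-2)=1/m$. Summing over $r$,
\[
N:=\sum_{i,r}\|\partial_rf_i\|^2\le D/m .
\]

\emph{Step 3: interpolation.} The function $G(\zeta):=T(f_1(\zeta\,\cdot),\ldots,f_q(\zeta\,\cdot))$ is entire. It satisfies $|G|\le1$ on the unit circle and $G(1)=1$. By (a), $G'(1)=N$. For $|\zeta|=\varrho<1$, moving the dilation onto $U$ gives
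\[
|G(\zeta)|\le\frac{\|U(\bar\zeta\,\cdot)\|}{A}\le\frac{\|U\|_{\C}\,(\E e^{\varrho^2|Z|^2})^{1/2}}{A}=\frac{\|U\|_{\C}(1-\varrho^2)^{-D/2}}{A}=:b .
\]
By Lemma \ref{ext:had}, $|G(\varrho^\tau)|\le b^\tau$ for $0\le\tau\le1$, with equality at $\tau=0$. Differentiating there gives $N\log\varrho\le\log b$. Thus
\[
A^2\le\|U\|_{\C}^2\,(1-\varrho^2)^{-D}\varrho^{-2D/m}.
\]
Take $\varrho^2=1/(m+1)$ and use $1+1/m\le e^{1/m}$.
\end{proof}

\begin{lem}[Sums of exponentials]\label{lem:sum}
For a $J$-sum $F=\sum_jc_je^{a_j\cdot z}$ and an entire $U$, write $\ip{U,F}=\sum_j\bar c_jU(\bar a_j)$. With $D':=\min(D,J)$ and any $m\ge1$,
\[
|\ip{U,F}|^2\le\min\Big\{J4^{D'},\ J^{m+1}\big(e(m+1)\big)^{D'/m}\Big\}\|F\|^2\|U\|_{\C}^2 .
\]
\end{lem}

\begin{proof}
If $\|U\|_{\C}<\infty$ and $\varrho<1$, then $U(\varrho\,\cdot)\in\F$ and $\|U(\varrho\,\cdot)\|_{\C}\le\|U\|_{\C}$. Letting $\varrho\uparrow1$, we may assume $U\in\F$. Restricting $U$ to a subspace that contains the $\bar a_j$, we may assume $D=D'$. The tensor $S_qF$ lies in the $q$th power of a space of dimension at most $J$. Expand its first $q-1$ factors in an orthonormal basis of that space. This gives at most $J^{q-1}$ rank-one tensors whose squared norms sum to $\|F\|^2$. So $|\ip{U,F}|^2\le J^{q-1}\|F\|^2\|U\|_{(q)}^2$, and Lemma \ref{lem:key} applies.
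\end{proof}

\begin{lem}[Dimension-free extrapolation]\label{lem:turan}
Let $p(x)=\sum_{j=1}^Jb_je^{ia_j\cdot x}$ with $a_j\in\R^D$, and let $\xi\sim\mathcal N(0,I_D)$. For every integer $R\ge1$,
\[
\E|p(R\xi)|^2\le J(2eR)^{2(J-1)}\,\E|p(\xi)|^2 .
\]
\end{lem}

\begin{proof}
The case $J=1$ is trivial. Let $0\le\varrho\le1$. On $L^2(\mathcal N(0,\frac{1-\varrho^2}2I_D))$, the kernel $p(x+\eta-\eta')$ in the variables $(\eta,\eta')$ has rank at most $J$ and trace $p(x)$. Comparing the trace with the Hilbert-Schmidt norm gives $|p(x)|^2\le J\,\E|p(x+\sqrt{1-\varrho^2}\,\xi)|^2$. Averaging over $x\sim\mathcal N(0,\varrho^2I_D)$,
\begin{equation}\label{eq:down}
\E|p(\varrho\xi)|^2\le J\,\E|p(\xi)|^2 .
\end{equation}
Let $N:=R(J-1)$ and $z_j:=e^{ia_j\cdot\xi/(J-1)}$. Let $\sum_{r<J}Q_rz^r$ be the Newton interpolant of $z^N$ at the $z_j$. Its divided difference of order $k$ is a sum of $\binom Nk$ monomials of modulus one. Hence $|Q_r|\le A_r:=\sum_{k<J}\binom Nk\binom kr$, and
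\[
\sum_rA_r=\sum_{k<J}2^k\binom Nk\le(2eR)^{J-1}.
\]
Finally, $p(R\xi)=\sum_jb_jz_j^N=\sum_{r<J}Q_r\,p\big(r\xi/(J-1)\big)$. Apply Minkowski's inequality and \eqref{eq:down}.
\end{proof}

\begin{lem}[Real sums]\label{lem:real}
For a real $J$-sum $F$, any $U\in\F$ and any integer $R\ge1$,
\[
|\ip{U,F}|^2\le J^24^J(2eR)^{2(J-1)}\,\|F\|^2\,\|U\|_{\R}^{2-2/R^2}\|U\|^{2/R^2}.
\]
\end{lem}

\begin{proof}
Let $\Psi(z):=U(z)e^{-z\cdot z/2}$. For real $x,y$ we have $|\Psi(x)|\le\|U\|_{\R}$ and $|\Psi(x+iy)|\le\|U\|e^{|y|^2}$. Apply Lemma \ref{ext:had} to $\zeta\mapsto\Psi(x+\zeta y)$ on the strip $0\le\mathrm{Im}\,\zeta\le R^2$. It gives
\[
|\Psi(x+iy)|\le\delta\,e^{R^2|y|^2},\qquad \delta:=\|U\|_{\R}^{1-1/R^2}\|U\|^{1/R^2}.
\]
So $U_R(z):=\Psi(z/R)e^{z\cdot z/2}$ satisfies $\|U_R\|_{\C}\le\delta$. Write $F=F_1$, where $F_R:=\sum_jb_je^{Ra_j\cdot z-R^2|a_j|^2/2}$. Then
\[
\ip{U,F}=\sum_j\bar b_j\Psi(a_j)=\ip{U_R,F_R},\qquad
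\|F_R\|^2=\sum_{j,k}b_j\bar b_ke^{-R^2|a_j-a_k|^2/2}=\E|p(R\xi)|^2,
\]
with $p$ as in Lemma \ref{lem:turan}. Apply Lemma \ref{lem:sum} to $U_R$ and $F_R$, and then Lemma \ref{lem:turan}.
\end{proof}

\begin{lem}[Colliding locations]\label{lem:trunc}
Let $a=x+iy$ with $x,y\in\R^D$, let $J\ge e^2|y|^2$, and let $U\in\F$. There are unit vectors $F_\tau$ in the span of $e^{(x+j\tau y)\cdot z}$, $0\le j<J$, such that
\[
\liminf_{\tau\to0}|\ip{U,F_\tau}|\ge|U(\bar a)|e^{-|a|^2/2}-e^{-J/2}\|U\| .
\]
\end{lem}

\begin{proof}
Up to a phase, $e^{a\cdot z-|a|^2/2}$ equals $W_{-x}e^{iy\cdot z-|y|^2/2}$. Truncate the series of $e^{iy\cdot z}$ after degree $J-1$. The result has norm at most one. The squared error is the probability that a Poisson variable with mean $|y|^2$ is at least $J$. This is at most $(e|y|^2/J)^J\le e^{-J}$. The truncation is $e^{x\cdot z}$ times a polynomial of degree less than $J$ in $y\cdot z$. It is therefore a limit in $\F$ of finite differences of the stated exponentials. Normalize these.
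\end{proof}

\section{External Lemmas}

\begin{lem}[{\citealp{Bargmann}}]\label{ext:fock}
Polynomials and sums of exponentials are dense in $\F$, and homogeneous polynomials of different degrees are orthogonal. We have $\ip{F,e^{a\cdot z}}=F(\bar a)$. Multiplication by $z_r$ is adjoint to $\partial_r$, and $\|z_rF\|^2=\|\partial_rF\|^2+\|F\|^2$. The maps $(W_bF)(z):=F(z+b)e^{-\bar b\cdot z-|b|^2/2}$ are unitary, and they translate the function $|F(z)|^2e^{-|z|^2}$ by $-b$.
\end{lem}

\begin{lem}[Hadamard]\label{ext:had}
If $G$ is bounded and holomorphic on a closed horizontal strip, then $\log\sup_{\mathrm{Im}\,\zeta=y}|G(\zeta)|$ is convex in $y$. If $G$ is holomorphic on a closed annulus, then $\log\sup_{|\zeta|=\varrho}|G(\zeta)|$ is convex in $\log\varrho$.
\end{lem}

\begin{lem}[Mehler's formula]\label{ext:mehler}
Let $\psi_k$ be the orthonormal Hermite functions, $0<\theta<1$ and $s=(1+\theta)/(1-\theta)$. Then
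\[
\exp\Big(-\frac{(x+x')^2}{4s}-\frac{s(x-x')^2}{4}\Big)=\sqrt{\pi(1-\theta^2)}\,\sum_{k\ge0}\theta^k\psi_k(x)\psi_k(x').
\]
\end{lem}

\begin{lem}[{\citealp{Hoeffding}}]\label{ext:hoeff}
A U-statistic of order four with symmetric core $H$, computed from $n\ge4$ independent and identically distributed observations $Z_i$, has variance at most $16\Var(\E[H\mid Z_1])/n+C_0\,\E H^2/n^2$, where $C_0$ is an absolute constant.
\end{lem}

\end{document}
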